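\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Tc}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myalgorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE\bf A short proof of almost global consensus on hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a curved space can seek consensus by descending the gradient of their disagreement. Markdahl showed that they succeed, for every connected graph and almost every initial condition, on any closed analytic hypersurface that satisfies a curvature inequality. We give a short proof of this theorem under the same hypotheses. It consists of two calculations. The first differentiates the squared length of a single edge twice. The second shows that a quadratic form is monotone along the discounted difference of two trajectories. Neither Lagrange multipliers nor invariant manifolds are needed. Beyond textbook analysis, the proof uses only the convergence of analytic gradient flows.
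\end{abstract}

\section{Introduction}

\noindent Aligning headings, attitudes or phases over a network leads to consensus problems on manifolds \cite{sarlette}. Whether gradient descent solves such a problem from a random start depends on the shape of the manifold. On the circle it can fail, whereas on spheres of dimension at least two it works for every connected graph \cite{sphere}. Markdahl \cite[Theorem~7]{markdahl} extended the latter result to the closed analytic hypersurfaces that satisfy a two-point inequality between the Gauss map and the mean curvature. This paper gives a simpler proof of that theorem.

The proof in \cite{markdahl} has three parts. Trajectories converge to equilibria by a theorem of \L{}ojasiewicz. Every equilibrium outside consensus is then shown to have a positive eigenvalue. For this, the block Hessian of a Lagrangian is projected, identified with the Riemannian Hessian and compressed to an auxiliary matrix, whose trace is found after solving for the multipliers. Finally, a theorem of Freeman \cite{freeman} is cited to conclude that these equilibria attract a set of measure zero. Statements of this last kind are usually derived from the center-stable manifold theorem or from the graph transform behind it \cite{lee,musat}. The later short proof for spheres \cite{criscitiello} also relies on the center-stable manifold theorem.

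We keep the first part and reduce each of the other two to a short calculation, using one chart for both. The curvature inequality, added to its mirror image, says that the squared length of an edge has negative second derivative on average when both ends are moved in a common direction. Hence no formula for the linearization $A$ is required. The measure zero statement follows from the monotonicity of a single quadratic form, that of $A-\delta I$ for a suitable $\delta>0$.

Both calculations have predecessors. Moving all agents in a common direction and taking a trace is the idea of \cite{sphere,markdahl}. It appears with random directions in \cite{mcrae,criscitiello}, and in geometry it goes back to Lawson and Simons \cite{lawson}. Comparing two trajectories by means of an indefinite quadratic form is the classical method of cones, see \cite{zgliczynski}. O'Keeffe \cite[Appendix~A]{okeeffe} uses cones to show that strict saddles of Kuramoto networks attract a null set. That argument splits the coordinates into expanding and remaining ones, and needs both the invariance of a cone and growth inside it. With the form of $A-\delta I$, these steps reduce to one application of the Cauchy--Schwarz inequality.

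\section{Preliminaries}

\noindent Throughout, $c:\R^{n+1}\to\R$ is real analytic, the hypersurface
\begin{align*}
\M=\{y\in\R^{n+1}\,|\,c(y)=0\}
\end{align*}
is compact, and $\nabla c\neq0$ on $\M$. These are the standing hypotheses of \cite{markdahl}. The Gauss map, the tangent projection and the shape operator of $\M$ are
\begin{align*}
\nu=\frac{\nabla c}{\|\nabla c\|},\qquad
P=I-\nu\nu^\top,\qquad
S=\frac{P\,\nabla^2c\,P}{\|\nabla c\|}.
\end{align*}
In particular,
\begin{align}\label{eq:trace}
\tr S=\frac{\Delta c-\langle\nu,\nabla^2c\,\nu\rangle}{\|\nabla c\|}.
\end{align}

Near a point $y$, the hypersurface is a graph over its tangent space. It is parametrized by $\psi_y(v)=y+v+h(v)\nu(y)$, where $v\in\mathsf{T}_y\M$ is small, $h$ is smooth, and $h(v)=O(\|v\|^2)$. Expanding the equation $c(\psi_y(v))=0$ to second order gives
\begin{align}\label{eq:chart}
\psi_y(v)=y+v-\tfrac12\langle v,S(y)v\rangle\nu(y)+O(\|v\|^3).
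\end{align}

We call a subset of a manifold \emph{null} if its Riemannian measure is zero. This can be checked in charts, and it is preserved by diffeomorphisms and countable unions.

\begin{definition}
A set of equilibria is \emph{almost globally asymptotically stable} (\textsc{agas}) if it is Lyapunov stable and every trajectory that starts outside some null set converges to one of its points.
\end{definition}

The following classical theorem is the only result that we quote. It is also the only reason for requiring analyticity.

\begin{theorem}[\L{}ojasiewicz \cite{lojasiewicz}, see also \cite{lageman}]\label{th:loj}
Let $V$ be a real analytic function on a compact real analytic Riemannian manifold without boundary. Every solution of $\dot x=-\grad V(x)$ converges to a critical point of $V$ as $t\to\infty$.
\end{theorem}

\section{Distributed consensus algorithm}

\noindent The agents $1,\ldots,N$ are the nodes of a connected undirected graph with edge set $\E$. Each edge $\{i,j\}$ has a weight $a_{ij}=a_{ji}>0$; a pair of weight zero does not count as an edge. Agent $i$ has state $x_i\in\M$ and neighbor set $\mathcal{N}_i$. Since the graph is connected, the disagreement function
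\begin{align*}
V(x)=\tfrac12\sum_{\{i,j\}\in\E}a_{ij}\|x_i-x_j\|^2
\end{align*}
vanishes precisely on the consensus manifold
\begin{align*}
\Cc=\{x\in\M^N\,|\,x_1=\cdots=x_N\}.
\end{align*}

\begin{myalgorithm}[\cite{sarlette,markdahl}]
The agents follow $\dot x=-\grad V(x)$ in the metric that $\M^N$ inherits from Euclidean space, that is,
\begin{align}\label{eq:flow}
\dot x_i=P(x_i)\sum_{j\in\mathcal{N}_i}a_{ij}(x_j-x_i).
\end{align}
\end{myalgorithm}

By compactness, \eqref{eq:flow} defines a diffeomorphism $\Phi_t$ of $\M^N$ for every $t\in\R$.

\section{Almost global asymptotic stability}

\noindent Every point of $\Cc$ is an equilibrium of \eqref{eq:flow}. We write $\Q$ for the set of all other equilibria. The task is to show that $\Cc$ is stable and that almost no trajectory ends in $\Q$.

\subsection{Local stability}

\begin{proposition}\label{prop:stable}
The set $\Cc$ is Lyapunov stable.
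\end{proposition}

\begin{proof}
Outside any open neighborhood of $\Cc$ we have $V\geq\varepsilon$ for some $\varepsilon>0$, by compactness. Thus $\{V<\varepsilon\}$ is a neighborhood of $\Cc$ inside the given one. It is forward invariant because $\dot V=-\|\grad V\|^2\leq0$.
\end{proof}

\subsection{Main result}

\noindent For $y,z\in\M$, put
\begin{align*}
\Gamma(y,z)=\langle\nu(y),\nu(z)\rangle^2+\langle y-z,\nu(y)\rangle\tr S(y)-1,
\end{align*}
so that $\Gamma(y,y)=0$. By \eqref{eq:trace}, the following is exactly Assumption~6 of \cite{markdahl}.

\begin{assumption}\label{ass}
For all distinct $y,z\in\M$, $\Gamma(y,z)>0$.
\end{assumption}

\begin{theorem}[Markdahl \cite{markdahl}]\label{th:main}
Under Assumption~\ref{ass}, $\Cc$ is \textsc{agas} for the flow \eqref{eq:flow}, for every connected graph and all positive edge weights.
\end{theorem}

For a compact set $\Uc\subset\M^N$, let
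\begin{align*}
\Tc(\Uc)=\bigcap_{t\geq0}\Phi_{-t}(\Uc)
\end{align*}
be the set of configurations that remain trapped in $\Uc$. It is compact, hence measurable. We first reduce the theorem to a local statement, which is proved in the next two subsections.

\begin{proposition}\label{prop:trap}
Under Assumption~\ref{ass}, every $p\in\Q$ has a compact neighborhood $\Uc$ such that $\Tc(\Uc)$ is null.
\end{proposition}

\emph{Proof of Theorem~\ref{th:main}:}
Stability is Proposition~\ref{prop:stable}. By Theorem~\ref{th:loj}, each trajectory converges to a point of $\Cc$ or of $\Q$. We use the usual covering argument \cite{lee}. Since $\M^N$ is second countable, $\Q$ is covered by the interiors of countably many neighborhoods $\Uc_k$ from Proposition~\ref{prop:trap}. A trajectory with its limit in $\Q$ stays in some $\Uc_k$ from some integer time $m$ onward. It therefore starts in the null set $\bigcup_{k,m}\Phi_{-m}(\Tc(\Uc_k))$. \hfill$\blacksquare$

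\subsection{A positive eigenvalue}

\noindent Fix $p\in\Q$ and let $\nu_i,P_i,S_i$ be the values of $\nu,P,S$ at $p_i$. Parametrize a neighborhood of $p$ by
\begin{align*}
\psi(v)=(\psi_{p_1}(v_1),\ldots,\psi_{p_N}(v_N)),\qquad v\in\mathsf{T}_p\M^N,
\end{align*}
and set $W=V\circ\psi$. In this chart the flow \eqref{eq:flow} reads
\begin{align*}
\dot v=f(v)=-G(v)^{-1}\nabla W(v),
\end{align*}
where $G=D\psi^\top D\psi$ is the metric. Since $G(0)=I$ and $\nabla W(0)=0$, the linearization
\begin{align*}
A=Df(0)=-\nabla^2W(0)
\end{align*}
is symmetric.

\begin{lemma}\label{le:eig}
Under Assumption~\ref{ass}, $A$ has a positive eigenvalue.
\end{lemma}

\begin{proof}
For $u\in\R^{n+1}$, let $\bar u=(P_1u,\ldots,P_Nu)$ and consider the curve $x(s)=\psi(s\bar u)$. By \eqref{eq:chart},
\begin{align*}
x_i'(0)=P_iu,\qquad x_i''(0)=-\langle u,S_iu\rangle\nu_i.
\end{align*}
The second derivative of $\frac12\|x_i(s)-x_j(s)\|^2$ at $s=0$ is therefore
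\begin{align*}
\|(P_i-P_j)u\|^2&-\langle p_i-p_j,\nu_i\rangle\langle u,S_iu\rangle\\
&-\langle p_j-p_i,\nu_j\rangle\langle u,S_ju\rangle.
\end{align*}
Let $u$ run through an orthonormal basis of $\R^{n+1}$. The first term sums to
\begin{align*}
\tr\bigl[(\nu_i\nu_i^\top-\nu_j\nu_j^\top)^2\bigr]=2-2\langle\nu_i,\nu_j\rangle^2,
\end{align*}
and $\langle u,S_iu\rangle$ sums to $\tr S_i$. The whole expression thus sums to $-\Gamma(p_i,p_j)-\Gamma(p_j,p_i)$. The second derivative of $V(x(s))$ at $s=0$ is $-\langle\bar u,A\bar u\rangle$, so adding over the edges yields
\begin{align*}
\sum_u\langle\bar u,A\bar u\rangle=\sum_{\{i,j\}\in\E}a_{ij}\bigl(\Gamma(p_i,p_j)+\Gamma(p_j,p_i)\bigr).
\end{align*}
As $p\notin\Cc$, some edge has $p_i\neq p_j$, and the right-hand side is positive. Hence the symmetric operator $A$ is not negative semidefinite.
\end{proof}

\subsection{Trapped trajectories}

\emph{Proof of Proposition~\ref{prop:trap}:}
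Let $2\delta$ be the smallest positive eigenvalue of $A$, let $\xi$ be a corresponding unit eigenvector, and put $K=A-\delta I$. Then $K\xi=\delta\xi$. Moreover, $K$ is symmetric and has no eigenvalue in $(-\delta,\delta)$, so $\|Kw\|\geq\delta\|w\|$ for all $w$. Choose a closed ball $\Bc$ around $0$, inside the domain of $\psi$, on which $\|Df-A\|\leq\delta$ in the operator norm. Set $\Uc=\psi(\Bc)$.

Take two solutions $v,\tilde v$ that stay in $\Bc$ for all $t\geq0$, and form their discounted difference
\begin{align*}
w(t)=e^{-\delta t}\bigl(v(t)-\tilde v(t)\bigr).
\end{align*}
The mean value inequality on $\Bc$ gives
\begin{align*}
\|\dot w-Kw\|&=e^{-\delta t}\|f(v)-f(\tilde v)-A(v-\tilde v)\|\\
&\leq\delta\|w\|\leq\|Kw\|.
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align*}
\tfrac12\tfrac{d}{dt}\langle w,Kw\rangle=\|Kw\|^2+\langle Kw,\dot w-Kw\rangle\geq0.
\end{align*}
But $w(t)\to0$ because $\Bc$ is bounded. It follows that
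\begin{align*}
\langle w(0),Kw(0)\rangle\leq0.
\end{align*}
If $v(0)-\tilde v(0)=s\xi$, this says that $\delta s^2\leq0$, so $s=0$. Each line parallel to $\xi$ thus contains at most one point of the compact set $\psi^{-1}(\Tc(\Uc))$. By Fubini's theorem that set is null, and so is $\Tc(\Uc)$. \hfill$\blacksquare$

This completes the proof of Theorem~\ref{th:main}.

\section{Local attractivity}

\noindent Separately from the main theorem, \cite[Proposition~5]{markdahl} shows that all trajectories starting close to $\Cc$ converge to it. There, $\Q$ is kept away from $\Cc$ by the \L{}ojasiewicz inequality and a compactness argument. A Taylor estimate does the same. Assumption~\ref{ass} is not needed in this section.

\begin{proposition}
There is a $q>0$ such that every trajectory with $V(x(0))<q$ converges to a point of $\Cc$.
\end{proposition}

\begin{proof}
Let $p\in\Q$ and $d=\max_i\|p_i-p_1\|$. All implied constants below are independent of $p$. The vector $g_i=\sum_{j\in\mathcal{N}_i}a_{ij}(p_i-p_j)$ has norm $O(d)$, and it is parallel to $\nu(p_i)$ because $p$ is an equilibrium. Expanding $c(p_1)=0$ around $p_i$ gives $\langle\nu(p_i),p_i-p_1\rangle=O(d^2)$. Therefore
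\begin{align*}
2V(p)=\sum_{i=1}^N\langle g_i,p_i-p_1\rangle=O(d^3).
\end{align*}
By connectedness some edge has length at least $d/N$, so $d^2=O(V(p))$. Hence $0<V(p)\leq kV(p)^{3/2}$ for a constant $k>0$, and $V\geq q=k^{-2}$ on $\Q$. If $V(x(0))<q$, then the limit given by Theorem~\ref{th:loj} cannot lie in $\Q$, since $V$ does not increase along the flow.
\end{proof}

\end{document}
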